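# Nesting irregular shapes to a given tolerance: a fully general algorithm and ETH-tight running times

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the worst-case time needed to nest $N$ polygons, each with at most $n$ vertices, to a tolerance $\tau=2^{-b}$ relative to the size of the material. The shapes and the material may be nonconvex and have holes, and each shape either rotates freely or has a fixed orientation. An algorithm must return a layout whose penetrations and protrusions are within $\tau$, or prove that no overlap-free layout exists. For $b\ge\log(nN)$, a new algorithm called "Fence-Nest" does this in time $2^N\tau^{-O(\sqrt N)}$, up to a polynomial factor. The factor $2^N$ disappears when the number of distinct shapes is bounded. Together with the standard algebraic method, this gives time $2^{O(E)}$, where $E=\min\{N+b\sqrt N,\ N\log(nN)\}$. We then prove that, under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor when $N$ is large enough, $n\ge10$, and $b$ exceeds a constant multiple of $\log(nN)$. The hard problems use only convex shapes on a rectangular sheet.

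**Keywords** Irregular nesting · Rotation · Inscribed circle · Penetration · Planar separator · Exact algorithm · Exponential Time Hypothesis

## 1 Introduction

A cutting room that is handed a set of patterns and a piece of cloth or leather wants to know whether the patterns fit. When they do, a good heuristic will often find the layout. When no layout turns up, only a method that can prove infeasibility tells us whether to stop looking. With rotations allowed, such methods stall at a handful of parts.

Milenkovic [17] reached three parts. Jones [12] sometimes reached four with his QP-Nest algorithm, which replaces the shapes by inscribed circles and adds circles until the shapes penetrate each other by at most a tolerance $\tau$. Jones asked how many shapes can be nested, what makes a problem difficult, and whether some further insight could make it easier. He suggested that difficulty grows with the number of nonconvex vertices and the number of circles needed to approximate the shapes. This paper takes up the worst-case form of these questions.

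Let us first review what is known for $N$ shapes with at most $n$ vertices each. Real algebraic geometry solves the problem exactly in time $(nN)^{O(N)}$ [4]. Trying all positions on a grid takes time $\tau^{-O(N)}$; for pure translations, Daniels and Milenkovic [7] achieve roughly $\tau^{-N}$. To my knowledge, these are the best general bounds. Even when $n$ and $1/\tau$ are polynomial in $N$, they only give $2^{O(N\log N)}$. Polynomial-time approximation algorithms have recently been extended to star-shaped polygons, with a logarithmic ratio [1].

The closest algorithmic work is that of Marx and Pilipczuk [16]. Building on the separator methods of Adamaszek, Har-Peled and Wiese [3], they select $k$ disjoint polygons from $q$ polygons in given positions in time $q^{O(\sqrt k)}$. If the shapes are known to fit with room to spare, one can adapt this to nesting by rounding the positions and guessing which shapes lie on each side of a separator. A tight nest, however, does not survive rounding: the shapes overlap, and thin parts may cross.

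On the negative side, nesting with rotations is $\exists\mathbb R$-complete [2]. Under the Exponential Time Hypothesis (ETH), even one-dimensional bin packing needs time $2^{\Omega(N)}$ [11]. Künnemann and Nusser [14] give conditional polynomial lower bounds for placing a single polygon. These results do not say how the number of parts, the number of vertices and the tolerance interact.

We will see that the interaction is described by one quantity. Write $\tau=2^{-b}$, take logarithms to base 2, and put

$$E=\min\{N+b\sqrt N,\ \ N\log(nN)\}.\tag{1}$$

For $b\ge\log(nN)$, the new algorithm takes time $2^{N+O(b\sqrt N)}$, up to a polynomial factor (Theorem 2). When $n$ and $1/\tau$ are polynomial in $N$, this is $2^{N+o(N)}$, essentially the classical bound for one-dimensional bin packing [5]. Conversely, under ETH the exponent $E$ cannot be improved by more than a constant factor, provided $N$ is large enough, $n\ge10$ and $b\ge C\log(nN)$ for a constant $C$ (Theorem 3 and Corollary 1). The hard shapes are all convex. When $n\ge N$ and $b\ge C\sqrt N$ they are freely rotating near-squares. In the other ranges we also use shapes of fixed orientation.

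The key to the algorithm is that every nest can be divided evenly by closed curves passing through only $O(\sqrt N)$ shapes. Rounding destroys the disjointness of the shapes, but it does not carry a sufficiently large inscribed circle across these curves. We call the curves a *fence*.

In what follows, I describe the algorithm, prove it correct, bound its running time, and then construct the hard problems. The results are theoretical, and I have not implemented the algorithm.

## 2 The problem and a simple case

A *polygon* is a connected closed region bounded by finitely many disjoint simple closed polygonal curves. We are given a polygon called the *material*, scaled to lie in the unit square, and $N$ polygons called *shapes*. All have rational coordinates and at most $n$ vertices. The shapes come in $d$ types, with $N_t$ copies of type $t$. Each type is either *free* (it may be translated and rotated) or *fixed* (it may only be translated). The length of the input is denoted by $I$.

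**Definition 1** A layout of the shapes is a *nest* if they lie in the material and have disjoint interiors. Following [12], shape $A$ *penetrates* shape $B$ by $\tau$ if $B$ contains a disc of radius $\tau$ centered at a point of $A$. A layout is a *$\tau$-nest* if no shape penetrates another by $\tau$, and every point of every shape is within $\tau$ of the material.

To *solve the problem to tolerance $\tau$* is to return a $\tau$-nest or to report, correctly, that no nest exists. For a roll of fixed width, bisection then gives a $\tau$-nest of some length $L$, together with a proof that no nest has length $L-\tau$.

The algebraic bound is obtained as follows. Describe each position by a translation, a sine and a cosine. Triangulate the shapes, and also the complement of the material in the unit square. Being a nest is then a Boolean combination of $(nN)^{O(1)}$ polynomial inequalities of bounded degree in $4N$ variables. Such a system can be decided, and an algebraic solution found, in time $(nN)^{O(N)}I^{O(1)}$ [4, Chap. 13].

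To see why one might do better, think of $N$ round parts of similar size filling a square. A line down the middle meets about $\sqrt N$ of them. Once these are placed, the two halves interact only through the question of which parts go where. With long or spiral parts, every balanced straight cut may meet most of the shapes. A fence avoids this by following the shapes themselves.

## 3 The Fence-Nest algorithm

Put $\delta=\tau/11$ and call the points of $\delta\mathbb Z^2$ *grid points*. We may assume that every shape has diameter at most $\sqrt2$. For each type, choose a triangulation without new vertices, a spanning tree made of edges of this triangulation, and a root vertex.

A *placement* $u$ consists of a type, a grid point of $[-1,2]^2$ for its root, and a rotation. For a fixed type the rotation is the identity. For a free type it comes from a set of $O(1/\delta)$ rotations, with rational sines and cosines, that approximates every angle within $\delta/8$. Any position in the material can be *rounded* to a placement without moving any point by more than $\delta$.

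Let $P_u$ be the placed polygon. We attach two sets of grid points to it:

- Its *core* consists of the grid points that are centers of discs of radius $10\delta$ contained in $P_u$.
- Its *shadow* consists of the grid points within $\delta$ of $P_u$.

A placement is *admissible* if its shadow lies within $2\delta$ of the material. Two placements are *compatible* if the core of each misses the shadow of the other. In particular, a placement with an empty core is compatible with itself.

Pairwise compatible admissible placements form a $\tau$-nest. Indeed, each of their points is within $3\delta$ of the material. Moreover, if a point of $P_v$ were the center of a disc of radius $11\delta$ in $P_u$, the nearest grid point would lie in both the shadow of $v$ and the core of $u$.

Now we define fences. The *frame* is a fixed triangle enclosing $[-3,4]^2$, with two of its sides as its rooted tree. It counts as an extra placement, used only in fences. A *link* consists of two placements, possibly equal, and a vertex of each. Its *path* runs from the first root along the tree to the first vertex, straight to the second vertex, and along the second tree to its root.

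A *fence* $\gamma$ is a list of links in which each placement occurs an even number of times. Its paths therefore join into closed curves. A point off these curves has a *parity*, the sum of their winding numbers modulo 2. For $e\in\{0,1\}$, let $X_e$ be the set of grid points that have parity $e$ and are farther than $5\delta$ from the curves. A placement $u$ is *on side $e$* of the fence if

$$\operatorname{core}(u)\subseteq X_e\qquad\text{and}\qquad \operatorname{shadow}(u)\cap X_{1-e}=\emptyset .\tag{2}$$

By definition, placements on opposite sides are compatible.

It remains to ensure that each type is used the right number of times. We do this by inclusion–exclusion, in the manner of [5, 13]. Introduce a variable $z_t$ for each type. For a list $S$ of placements, let $z^S$ be the product of their variables. For a set $U$ of admissible placements, define $F_0(U)=1$ and

$$F_k(U)=\sum_{\gamma,\,S,\,k_0,\,k_1} z^S\,F_{k_0}(U_0)\,F_{k_1}(U_1)\qquad(k\ge1).\tag{3}$$

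The sum runs over

- all fences $\gamma$ with at most $18\sqrt k$ links, whether or not their placements belong to $U$;
- all lists $S$ of at most $42\sqrt k$ pairwise compatible members of $U$;
- all integers $0\le k_0,k_1\le 2k/3$ with $k_0+k_1+|S|=k$.

The set $U_e$ consists of the members of $U$ that are on side $e$ of $\gamma$ and are compatible with every member of $S$.

The polynomial $F_N(U)$ is homogeneous of degree $N$. Let $c(U)$ be its coefficient of $z_1^{N_1}\cdots z_d^{N_d}$. Every other monomial has degree less than $N_t$ in some $z_t$, and so is annihilated by the $N_t$-th finite difference in that variable. Hence

$$c(U)=\sum_{j_1=0}^{N_1}\cdots\sum_{j_d=0}^{N_d}\ F_N(U)(j_1,\dots,j_d)\prod_{t=1}^d\frac{(-1)^{N_t-j_t}}{j_t!\,(N_t-j_t)!}.\tag{4}$$

**Algorithm Fence-Nest**

1. Let $U$ be the set of all admissible placements.
2. Compute $c(U)$ from (4), evaluating $F_N$ numerically by the recursion (3). If $c(U)=0$, report that no nest exists and stop.
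3. For each $u\in U$ in turn, delete $u$ from $U$ if $c(U\setminus\{u\})>0$.
4. Return the remaining placements. If fewer than $N_t$ have type $t$, make up the number by repeating one of that type that is compatible with itself.

## 4 Correctness

Could the algorithm overlook a nest? To rule this out, we first find a short fence for disjoint polygons, and then show that rounding does not spoil it. In the first lemma, links and fences are formed from the given polygons in their actual positions.

**Lemma 1** *Let $k\ge2$ disjoint triangulated polygons, each with a rooted spanning tree, lie inside the frame. There are a fence with at most $18\sqrt k$ links and a partition of the polygons into sets $S,G_0,G_1$ such that $|S|\le42\sqrt k$, $|G_e|\le2k/3$, and every polygon of $G_e$ misses the fence and has parity $e$.*

*Proof* Extend the triangulations to a triangulation of the frame without new vertices. If there are $V$ vertices, there are $3V-6$ edges and $2V-4$ faces, counting the outer face. The $k+1$ trees form a forest with $V-k-1$ edges.

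Let $H$ be the dual graph with the duals of the forest edges removed. It is planar and has maximum degree 3. It is connected, because a forest does not separate the plane. Its number of edges exceeds its number of nodes by $k-1$.

Mark one triangle in each polygon. As long as $H$ has an unmarked node of degree at most 2, contract an edge joining it to another node, keeping any mark. This preserves all the properties just listed. At the end, the unmarked nodes have degree 3, the $k$ marked nodes have degree at least 1, and $\sum(\deg-2)=2k-2$. So at most $3k$ nodes are unmarked, and there are at most $4k$ nodes in all.

The theorem of Lipton and Tarjan [15] partitions any planar graph with $\nu$ nonnegatively weighted nodes into sets $A,B,Z$ such that no edge joins $A$ to $B$, each of $A$ and $B$ has at most two thirds of the weight, and $|Z|\le2\sqrt{2\nu}$. Apply it with the marks as weights, so that $|Z|\le6\sqrt k$.

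Let $\Omega$ be the union of the faces contracted into nodes of $A$. At most $3|Z|\le18\sqrt k$ edges of its boundary $\partial\Omega$ are not forest edges. Make each of these a link. Every vertex has even degree in $\partial\Omega$. Summing degrees over one tree shows that the tree contains an even number of link ends, so the links form a fence.

Modulo 2, the sum of the link paths is a graph with even degrees and with the same non-forest edges as $\partial\Omega$. The difference of the two is a subgraph of a forest with even degrees, and is therefore empty. Thus the faces in $\Omega$ have one parity and the remaining faces have the other.

Let $S$ consist of the polygons that contain a link end or have their mark in $Z$. There are at most $42\sqrt k$ of them. Every other polygon misses the fence and is connected, so it has the parity of its marked triangle. The polygons among these with marks in $A$, and those with marks in $B$, are the two required sets. □

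**Lemma 2** *Round the positions in a nest of $k$ shapes. The resulting placements are admissible and pairwise compatible. There is a fence with at most $18\sqrt k$ links such that, apart from at most $42\sqrt k$ of them, they can be divided into two groups of at most $2k/3$ that lie on opposite sides.*

*Proof* Replace each shape $P$ of the nest by a slight inward offset $P'$, with the same triangulation and with each vertex moved by at most $\delta$. These polygons are disjoint. If $u$ is the rounded placement of $P$, corresponding points of $P'$ and $P_u$ are at most $2\delta$ apart.

Moving a closed curve by at most $2\delta$ does not change its winding number about a point farther than $2\delta$ from it. Applying this to the boundary of $P_u$ gives the first of the following facts, and the second is immediate.

(a) The open disc of radius $8\delta$ about any core point of $u$ lies in $P'$.

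(b) Every shadow point of $u$ is within $2\delta$ of $P$ and within $3\delta$ of $P'$.

Admissibility and compatibility follow. For $k=1$ the empty fence completes the proof.

For $k\ge2$, let $\gamma'$ be the fence that Lemma 1 gives for the polygons $P'$. Let $\gamma$ be the corresponding fence on the rounded placements. It is obtained by moving $\gamma'$ by at most $2\delta$.

Suppose $P'\in G_e$, and let $x$ be a shadow point of $u$ farther than $5\delta$ from $\gamma$. Then $x$ has the same parity for both fences and is farther than $3\delta$ from $\gamma'$. By (b), it can be joined to $P'$ without meeting $\gamma'$. Hence $x\in X_e$, which proves the second condition in (2).

By (a), every core point is at least $8\delta$ from $\gamma'$, and so at least $6\delta$ from $\gamma$. Since core points are shadow points, they lie in $X_e$. □

**Theorem 1** *Fence-Nest solves the nesting problem to tolerance $\tau$.*

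*Proof* Expand (3) completely. By induction, each term of $F_k(U)$ records a list of $k$ pairwise compatible members of $U$. The terms of $F_k(U\setminus\{u\})$ are exactly those whose lists omit $u$.

Conversely, suppose the rounded placements of a nest of $k$ shapes lie in $U$. By Lemma 2, and induction applied to the two groups, they form the list of some term. No terms cancel, so $c(U)>0$ in Step 2 whenever a nest exists.

After Step 3, some term with the required monomial survives. Its list uses every remaining placement, since an unused one would have been deleted. The remaining placements are therefore pairwise compatible, and at most $N_t$ have type $t$. If there are fewer, the list repeats one of them, which is then compatible with itself. Thus Step 4 returns a $\tau$-nest. □

## 5 Computation time

**Theorem 2** *Let $\tau=2^{-b}$ with $b\ge\log(nN)$. Fence-Nest runs in time*

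$$\prod_{t=1}^d(N_t+1)\cdot2^{O(b\sqrt N)}\,I^{O(1)}\ \le\ 2^{N+O(b\sqrt N)}\,I^{O(1)},$$

*and uses memory polynomial in $1/\tau$ and $I$. The faster of Fence-Nest and the algebraic method takes time $2^{O(E)}I^{O(1)}$.*

*Proof* There are $O(N\delta^{-3})$ placements and hence $2^{O(b)}$ links. The sum (3) therefore has $2^{O(b\sqrt k)}$ summands. For each, the sets $U_0$ and $U_1$ are found with $2^{O(b)}$ distance and parity tests on rational data.

The number of calls made in one numerical evaluation satisfies $R(k)\le2^{O(b\sqrt k)}R(\lfloor2k/3\rfloor)$. Since $\sum_j(2/3)^{j/2}$ converges, $R(N)=2^{O(b\sqrt N)}$. A fully expanded term is specified by $O(N)$ choices of summands, so all numbers have $O(bN^{3/2})$ bits.

Formula (4) needs $\prod(N_t+1)\le2^N$ evaluations, and it is used $2^{O(b)}$ times. The recursion has depth $O(\log N)$ and stores only its current choices, sets and partial sums. □

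With a bounded number of types, and with $n$ and $1/\tau$ polynomial in $N$, the time is $2^{O(\sqrt N\log N)}I^{O(1)}$.

## 6 Harder problems

We now show that the exponent (1) is the right one. By the sparsification lemma [10], ETH is equivalent to the existence of $s>0$ such that 3-SAT with $\mu$ clauses cannot be decided in time $O(2^{s\mu})$. The following reduction does not itself depend on any hypothesis.

**Theorem 3** *There is a constant $C$ with the following property. Let $N\ge C$, $n\ge10$ and $b\ge C\log(nN)$. In time $2^{CE/\sqrt N}$, a 3-SAT formula with at most $E/C$ clauses can be converted into a list of nesting problems, each with a rectangular sheet and at most $N$ convex shapes of at most $n$ vertices. If the formula is satisfiable, one of the problems has a nest. Otherwise, none has a $2^{-b}$-nest. If $n\ge N$ and $b\ge C\sqrt N$, all the shapes can be taken to be free.*

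**Corollary 1** *Assume ETH. There are constants $c>0$ and $N_0$ for which the following holds. Take any family of triples $(N,n,b)$ with $N\ge N_0$, $n\ge10$ and $b\ge C\log(nN)$. Suppose that, for every large $\mu$, a member with $C\mu\le E\le2C\mu$ can be found in time polynomial in $\mu$. Then no algorithm solves all nesting problems with these parameters in time $O(2^{cE}I)$.*

*Proof* Such an algorithm would decide 3-SAT in time $O(2^{2C(c+C/\sqrt{N_0})\mu})$. For small $c$ and large $N_0$ this contradicts ETH. □

For example, fix a large $N$ and let the other parameters grow. Then nesting free convex shapes needs time $\tau^{-\Omega(\sqrt N)}$ in terms of the tolerance, and nesting them exactly needs time $n^{\Omega(N)}$.

The proof uses three constructions and borrows several known devices. Storing Boolean data in the digits of sums follows [9, 18], and grouping it into logarithmic blocks follows [6]. Matching the sides of puzzle pieces is as in [8]. Forcing an almost perfect packing outward from a corner is in the spirit of [2].

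### 6.1 Laying out a formula in an array

A *wiring problem* is a graph with $m$ vertices and maximum degree 3, together with a list at each vertex of the allowed ways to label its edges with bits. A solution is a labeling that is allowed at every vertex.

A formula with $\mu$ clauses gives a wiring problem with $m\le4\mu$. Make a vertex for each clause and for each occurrence of a variable. Join each occurrence to its clause, and join the occurrences of each variable in a path. An occurrence requires equal bits on its edges, and a clause requires bits that satisfy it.

We say that a list of nesting problems *encodes* a wiring problem *with $b$ bits* if it has the yes/no property in Theorem 3. We will work on large sheets and scale them into the unit square afterward, which costs only logarithmically many bits.

Place the vertices in the cells of a $k\times k$ array, with adjacent vertices in different rows and different columns. An edge with ends in $(i,j)$ and $(i',j')$ has these two cells as *positive corners*, and has $(i,j')$ and $(i',j)$ as *negative corners*. A *line* is a row or a column. If an edge has a corner on a line, it has exactly one of each sign there, and we say that it *meets* the line.

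**Lemma 3** *Let $k\ge12$ and $g\ge1$ be integers with $m\le gk^2$. In polynomial time, the vertices can be placed so that at most $30gk$ edges meet any line and at most $4000g$ edges have a corner in any cell.*

*Proof* Place the vertices one at a time, never using a line that already holds $10gk$ of them. This excludes at most $k/10$ rows and $k/10$ columns, and it gives the first bound.

The *load* of a cell is the number of vertices and negative corners in it so far. Each line has total load at most $40gk$. Call a cell *full* if its load is at least $1000g$; at most $k/25$ cells of any line are full.

Suppose the neighbors of the next vertex that have already been placed are in cells $(i_s,j_s)$. There are at most three. We want a cell $(i,j)$ on no excluded line, with $i\ne i_s$ and $j\ne j_s$, such that none of $(i,j)$, $(i,j_s)$, $(i_s,j)$ is full. The fraction of cells that fail is at most $2/10+6/k+7/25<1$, so a suitable cell exists.

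Loads never exceed $1000g+2$. The number of corners in a cell is at most three times its load. □

A *choice* at a cell assigns a bit to each edge with a corner there. It is *legal* if it is allowed at the vertices in that cell. Choices *agree along a line* if every edge meeting the line gets the same bit at its two corners on that line. The wiring problem is solvable exactly when there are legal choices that agree along every line. From now on, put $h=16000g$ and $r=2^h$.

We need two geometric facts. First, consider a $\tau$-nest on a rectangular sheet. The centers of the discs of radius $\tau$ contained in a shape lie in the sheet and in no other shape. Suppose each shape is convex and contains a disc of radius $1/2$ about its center. Then shrinking each shape about its center by the factor $1-2\tau$ leaves only such points, and so produces a true nest.

Second, an almost perfect packing of squares must be almost a grid. The proof is in the Appendix.

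**Lemma 4** *There is an integer constant $A$ with the following property. Let $0<\rho\le1/100$ and $\eta=\rho^2A^{-k}$. Suppose $k^2$ squares of half-side $1-2\eta$, arbitrarily rotated, lie without overlap in $[0,2k]^2$. Then they can be matched to the $k^2$ grid cells of side 2 so that each square has its center within $\rho$ of the center of its cell and is tilted by at most $\rho$.*

### 6.2 Freely rotating near-squares

**Proposition 1** *For $k$ and $g$ as in Lemma 3, a wiring problem can be encoded with $O(gk)$ bits by one problem with $k^2$ free convex shapes, each with at most $4r+4$ vertices.*

*Proof* Each cell will become a "dial," whose angle selects a choice. We repeatedly use the fact that a sum $\sum c_tB^t$ with integers $|c_t|<B$ vanishes only if all the $c_t$ vanish.

*The numbers.* Greedily give each edge $e$ a number $\nu(e)\in\{0,\dots,120gk\}$, so that edges meeting a common line get different numbers. The *value* of a choice with bits $\beta_e$ is $v=\sum\pm\beta_e3^{\nu(e)}$, with the signs of the corners. Choices agree along a line exactly when their values sum to zero.

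Put $B=3^{130gk}$, $\lambda_1=1-k$ and $\lambda_2=\dots=\lambda_k=1$. A legal choice of value $v$ at cell $(i,j)$ gets the two numbers

$$x=v+\lambda_j(B+iB^2+i^2B^3),\qquad y=-v+\lambda_i(B^4+jB^5+j^2B^6).\tag{5}$$

Both are at most $Y=B^7$ in absolute value. For a solution of the wiring problem, the $x$'s of each row and the $y$'s of each column sum to zero.

Conversely, make one legal choice per cell. Suppose the resulting $2k^2$ numbers can be divided, in any way, into groups of $k$ with nonpositive sums. We claim that the choices solve the wiring problem.

The total of all the numbers is zero, so each group sums to zero, digit by digit. Consider a group containing an $x$. The coefficient of $B$ shows that it consists of one $x$ from the first column, say in row $i_0$, and $k-1$ other $x$'s. By the coefficients of $B^2$ and $B^3$, their row indices satisfy $\sum(i-i_0)^2=0$. So the group is the set of $x$'s of row $i_0$, and the values in that row sum to zero. The same argument applies to the $y$'s and the columns, which proves the claim.

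*The dials.* Put $\rho=1/(100k)$, take $\eta$ from Lemma 4, and set

$$\alpha=\frac{\eta}{100r},\qquad \epsilon=\frac{\alpha^2}{1000k^3Y^2},\qquad\kappa=\epsilon Y,\qquad\tau=\frac{\epsilon}{100k}.$$

The angles $\theta_s=2\arctan(s\alpha)$, for $1\le s\le r$, have rational sines and cosines. They are at most $\eta/50$ and at least $\alpha$ apart.

Let the legal choices at a cell have the numbers $(x_s,y_s)$. For each $s$, take the rectangle centered at the origin with half-width $1+\epsilon x_s$ and half-height $1+\epsilon y_s$, and rotate it by $\theta_s$. The dial is the intersection of these rectangles with the diamond of $\ell_1$-radius $2-\eta$. It has at most $4r+4$ vertices. It contains the concentric square of half-side $1-\eta$ and the concentric disc of radius $1-\kappa$. The sheet is $[0,2k]^2$, and $\log(1/\tau)=O(gk)$.

*From a solution to a nest.* Rotate each dial by $-\theta_s$, where $s$ is its choice, so that rectangle $s$ is parallel to the axes. Place these rectangles so that their horizontal projections tile $[0,2k]$ in each row and their vertical projections tile $[0,2k]$ in each column. The dials then lie in the sheet, and dials on a common line do not overlap.

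Each center is within $2k\kappa$ of its cell center in each coordinate. Hence dials on no common line have centers at $\ell_1$-distance at least $4-8k\kappa>4-\eta$. Each rotated dial has $\ell_1$-radius at most $(2-\eta)(1+\eta/50)<2-\eta/2$, so these dials do not overlap either.

*From a $\tau$-nest to a solution.* Shrink the dials by $1-2\tau$ and apply Lemma 4 to the squares inside them. The dials form a grid, in some unknown order. Let $\Delta\le\rho$ be the largest deviation of a center from its cell center in either coordinate.

If horizontal neighbors have centers at least $\ell\ge1$ apart, their horizontal separation is at least

$$\sqrt{\ell^2-4\Delta^2}\ge\ell-4\Delta^2.\tag{6}$$

The same holds vertically. The inscribed discs allow $\ell=2-4\kappa$, and they keep the centers at least $1-2\kappa$ from the walls. Summing along a line from either wall gives $\Delta\le k(4\kappa+4\Delta^2)$. Since $4k\Delta\le1/25$, we get $\Delta\le5k\kappa$. In particular, the segment joining neighboring centers makes an angle of at most $\alpha/4$ with a coordinate axis.

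Each dial has been rotated by a multiple of $90^\circ$ plus an angle $\psi$ with $|\psi|\le\rho$. Give it the choice $s$ that minimizes $|\psi+\theta_s|$. Let $z$ be whichever of $x_s,y_s$ now belongs to the horizontal direction.

Before shrinking, the dial extends at least $1+\epsilon z$ from its center in every direction within $\alpha/4$ of horizontal. For rectangle $s$ and for the diamond this is clear. Any other rectangle has its nearly horizontal axis at least $\alpha/4$ away from such a direction, and $(1+\kappa)\cos(\alpha/4)\le1-\kappa$.

We can therefore apply (6) with $\ell=(1-2\tau)(2+\epsilon z+\epsilon z')$ to neighbors with numbers $z$ and $z'$. Summing along a row, including the distances to the two walls, gives

$$2k\ge(1-2\tau)\Big(2k+2\epsilon\sum z\Big)-4k\Delta^2 .$$

Hence $2\epsilon\sum z\le8k\tau+100k^3\kappa^2<2\epsilon$, and the integer $\sum z$ is nonpositive. The same holds in each column for the dials' other numbers. By the claim, the choices solve the wiring problem. □

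### 6.3 Shapes with ten vertices

A dial needs new sides for every choice. With few vertices, we let the choice be *which* of many interchangeable shapes occupies a position.

**Proposition 2** *For $k$ and $g$ as in Lemma 3, and with $r\le\sqrt k$, a wiring problem can be encoded with $O(gk)$ bits by $2^{O(k)}$ problems, each with $O(k^2)$ fixed convex shapes of at most ten vertices.*

*Proof* We first turn the wiring problem into one linear equation per line, and then realize the equations with tiles.

*The equations.* Greedily color the edges with $h$ colors, so that edges with a corner in the same cell get different colors. A *word* $\omega\in\{0,1\}^h$ then defines a choice at any cell, by giving an edge of color $\ell$ the bit $\omega_\ell$.

Choose pairwise coprime moduli: $p_*>rk$, a modulus $p_\omega>k$ for each word, and a modulus $p_\ell>3^{k+1}$ for each color. Take them to be the smallest suitable powers of the first $1+r+h$ primes. Their product $p$ has $O(hk)$ bits.

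By the Chinese remainder theorem, we can define the following numbers in $[0,p)$ by their residues.

| Number | mod $p_*$ | mod $p_{\omega'}$ | mod $p_\ell$ |
|---|---|---|---|
| $w_\omega$, for a word $\omega$ | $r$ | 1 if $\omega'=\omega$, else 0 | $\omega_\ell$ |
| $a_t$, for the $t$-th cell of a given line | 1 | 1 if $\omega'$ is illegal at that cell, else 0 | $\pm3^{t'}$ or 0 |
| $T_0$ | $rk$ | 0 | 0 |

The entry $\pm3^{t'}$ applies when the cell is a corner of an edge of color $\ell$. The sign is that of the corner, and $t'$ is the position on the line of that edge's positive corner.

Let $W$ consist of the numbers $w_\omega$ and the digits $0,\dots,r-1$. For $w_1,\dots,w_k\in W$, consider the congruence $\sum a_tw_t\equiv T_0$.

- Modulo $p_*$, it says that every $w_t$ represents a word, since digits have residues less than $r$.
- Modulo the $p_\omega$, it then says that all these words are legal.
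- Modulo the $p_\ell$, it says that they agree along the line, since different edges of one color have different positions $t'$.

To remove the modulus, put $T=T_0+kp^2$. Choose $K=O(k)$ with $r^{K-k}>kp+1$, and set $a_t=pr^{t-k-1}$ for $k<t\le K$. The difference $T-\sum_{t\le k}a_tw_t$ lies between $0$ and $p(kp+1)$. So the congruence modulo $p$ holds exactly when further numbers $w_{k+1},\dots,w_K\in W$ can be chosen with $\sum_{t\le K}a_tw_t=T$.

Enlarge the array to $K\times K$, giving the new lines zero coefficients and zero right-hand sides. Each new unknown occurs in at most one equation. Thus the wiring problem is solvable exactly when there are $w_{ij}\in W$ with

$$\sum_j a_{ij}w_{ij}=T_i\quad\text{for all }i,\qquad\sum_i a'_{ij}w_{ij}=T'_j\quad\text{for all }j.\tag{7}$$

*The tiles.* Let $V\ge p$ bound all the numbers in (7), with $\log V=O(gk)$. Put $M=3K+1$, $D=100MpV$, $\Gamma=3(p+2M^2)$ and

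$$\rho=\frac1{100M\Gamma D},\qquad\eta=\rho^2A^{-M},\qquad\epsilon=\frac{\eta}{10^4M^2\Gamma^2D},\qquad\tau=\frac{\epsilon}{100MD}.$$

Again $\log(1/\tau)=O(gk)$. The sheet is $[0,2M]^2$. A *tile* is defined by $|x|+|y|\le2-\eta$ and

$$\begin{aligned}-(1-\tau+\epsilon f_{\rm west}(y))&\le x\le1-\tau+\epsilon f_{\rm east}(y),\\ -(1-\tau+\epsilon f_{\rm south}(x))&\le y\le1-\tau+\epsilon f_{\rm north}(x).\end{aligned}$$

Each of the four concave *profiles* $f$ is of one of two kinds:

- A *slope* $\sigma$ is $f(t)=\sigma t$ on an east or north side, and $f(t)=-\sigma t$ on a west or south side.
- A *tip* $(a,c)$ is $f(t)=c/D-p\,|t-a/D|$.

The walls have profile 0. When two profiles $f$ and $f'$ face each other, the *cost* of the joint is $\max_{|t|\le1/2}(f(t)+f'(t))$. Equal slopes cost 0, and different integer slopes cost at least $1/2$. An east or north tip $(a,c)$ facing a slope $w\in W$ costs $(c-aw)/D$. This is how the geometry multiplies.

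In an $M\times M$ grid, the cells whose row or column index is $1$ modulo 3 form the *skeleton*. It surrounds $K^2$ holes of size $2\times2$, indexed by $(i,j)$. Make one tile for each skeleton cell, as follows.

- Each joint between two skeleton cells gets its own integer slope in $[p+1,p+2M^2]$, used on both sides.
- Sides on a wall get slope 0.
- The lower and upper sides bordering hole $(i,j)$ on its west get the tips $(a_{ij},c)$ and $(-a_{ij},-c)$. Here $c=T_i$ for $j=1$, and $c=0$ otherwise.
- The two sides bordering the hole on its south are treated likewise, using $a'_{ij}$ and $T'_j$.
- The four sides bordering the hole on its east and north get the tip $(0,0)$.

Finally, choose a multiset of $K^2$ members of $W$. For each member $w$, make four tiles with slope $w$ on every side. We construct one problem for each multiset, which gives at most $(K^2+1)^{2r}=2^{O(k)}$ problems. No tile has more than two tips, so none has more than ten sides.

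The following lemma, proved in the Appendix, connects costs with nests.

**Lemma 5** *If the tiles have a $\tau$-nest, they can be arranged in an $M\times M$ grid in which every line has total cost less than $1/D$. Conversely, if the skeleton is in its intended position, each hole holds four equal tiles, and every line has total cost 0, then the tiles have a nest.*

With the skeleton in place and slope $w_{ij}$ in hole $(i,j)$, the two rows through the $i$-th row of holes cost

$$\pm\Big(T_i-\sum_ja_{ij}w_{ij}\Big)\Big/D.\tag{8}$$

Columns are similar, and all other lines cost 0. Hence a solution of (7) gives a nest for its own multiset.

Now suppose some problem has a $\tau$-nest, and take the arrangement from Lemma 5. Every tip is within $1/(50M)$ of the function $-p|t|$. Evaluating at $t=0$ shows that every joint costs at least $-1/(25M)$. Since a line has $M+1$ joints, each joint costs less than $1/4$.

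A slope of at least $p+1$ costs more than $1/4$ against a wall, a tip or a different slope. Each such side must therefore face its intended partner. The skeleton is connected and spans the grid, so it is in its intended position. The four tiles in each hole must then have equal slopes. Both numbers in (8) are less than $1/D$, so they vanish. The same holds for columns, and (7) is solved. □

### 6.4 Coarse tolerances

For the term $N$ in (1) we adapt the reduction of Garey and Johnson for 4-Partition [9].

**Proposition 3** *The wiring problem of a formula can be encoded with $O(\log m)$ bits by one problem with $O(m)$ fixed rectangles.*

*Proof* Orient the edges. Make one element for each vertex, and two elements $e^0,e^1$ for each edge $e$. For each vertex $v$ and allowed labeling $\beta$, form the set containing $v$, the element $e^{\beta_e}$ for each outgoing edge, and the element $e^{1-\beta_e}$ for each incoming edge. Solutions correspond to exact covers by these sets. Every element lies in some set, and every set has at most four elements.

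Number the elements from 1 to at most $4m$. Put $B=(40m)^5$ and $\phi(x)=\sum_{j=0}^4x^jB^{j+1}$. For each set $S$, create a bin of capacity $B^7$, a large item of size $B^7-\sum_{x\in S}\phi(x)$, and a token of size $\phi(x)$ for each $x\in S$. Mark one token of each element. Marking adds 1 to the size of an edge token, and subtracts $\deg v$ from the size of a token for vertex $v$.

The total size equals the total capacity. In any packing, therefore, each bin is full and contains exactly one large item. The tokens beside the large item for $S$ have the same power sums of degrees $0,\dots,4$ as $S$. By Newton's identities they represent exactly the elements of $S$. The lowest digit shows that all or none of them are marked, so the marked bins give an exact cover. Conversely, an exact cover gives a packing in the same way.

Turn the $N'=O(m)$ items into rectangles of height 1. Use a sheet of length $B^7$ whose height is the number of bins, and let $\tau=1/(10N')$. A packing of the bins gives a nest.

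Given a $\tau$-nest, trim a margin $\tau$ from every rectangle. Since $2\tau N'<1$, there is a $u\in(0,1)$ such that the interior of each trimmed rectangle meets one of the lines $y=u+j$, with $j$ an integer. The items on one such line have total size less than $B^7+1$, so these lines pack the bins. □

### 6.5 Proof of Theorem 3

The wiring problem has $m\le4E/C$ vertices. All constants implied below are independent of $C$. Choose $k=\Theta(\sqrt N)$ so that Propositions 1 and 2 use at most $N$ shapes, and put $g=\lceil m/k^2\rceil$. Choose $c_0>0$ so that Proposition 3 uses at most $N$ shapes when $m\le c_0N$.

If $m\le c_0N$, use Proposition 3. It needs $O(\log N)$ bits, which is at most $b$ for large $C$.

Otherwise $g=O(m/N)$. For $C\ge8/c_0$, the inequalities $c_0N<m\le4(N+b\sqrt N)/C$ give $m\le8b\sqrt N/C$. Together with $m\le4N\log(nN)/C$, this yields

$$gk=O(b/C),\qquad r=(nN)^{O(1/C)}.$$

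For large $C$, then, $b$ bits suffice. If $n\ge N$, we have $4r+4\le n$ and use Proposition 1. If $n<N$, we have $r\le\sqrt k$ and use Proposition 2.

When $n\ge N$ and $b\ge C\sqrt N$, Proposition 1 also covers the case $m\le c_0N$, because then $g=O(1)$. Finally, every construction takes time $2^{O(g+k)}=2^{O(E/\sqrt N)}$. □

## 7 Discussion

What, then, makes nesting difficult? Under the assumptions of Corollary 1, there are three ranges.

| Bits of accuracy | Logarithm of the worst-case time | Dominant cost |
|---|---|---|
| $b\le\sqrt N$ | $\Theta(N)$ | Deciding which shape goes where |
| $\sqrt N\le b\le\sqrt N\log(nN)$ | $\Theta(b\sqrt N)$ | Locating the shapes along a fence |
| $b\ge\sqrt N\log(nN)$ | $\Theta(N\log(nN))$ | Solving the problem exactly |

Nonconvex vertices, holes and defects in the material change these exponents by at most a constant factor. Nor does it help, in the worst case, that a few circles approximate each shape well: the dials are almost squares, and on a coarse scale they need no more circles than a square does. These features may well matter for a particular solver on everyday problems, as Jones suggested. The tolerance has a larger effect. At polynomial accuracy, and with polynomially many vertices, it lowers the optimal exponent from order $N\log N$ to order $N$.

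Like any penetration criterion, Definition 1 lets features thinner than the tolerance cross. On a rectangular sheet one can avoid this by first growing each shape into a polygon that lies between its $\tau$-neighborhood and its $2\tau$-neighborhood. The algorithm then returns a strictly feasible nest, or proves that no nest keeps a gap of $4\tau$ around every shape.

The constants in Fence-Nest are far too large for it to compete with QP-Nest on four parts. It would be worthwhile to see whether fences can serve as a branching rule inside a practical solver. On the theoretical side, the lower bounds for few vertices and for coarse tolerances use fixed orientations, and I have not extended them to problems in which every shape is free. I also do not know whether the base 2 in Theorem 2 can be lowered.

## Appendix

### Proof of Lemma 4

The uncovered area is at most $16k^2\eta$. Put $e_1=5k\sqrt\eta$ and $e_{s+1}=A_0e_s$, where $A_0$ is a large absolute constant. Choose $A$ so that $e_{2k}\le\rho/10$ for all $k$. We show by induction on $i+j$ that cell $(i,j)$ has a square whose vertices are within $e_{i+j}$ of its corners. Different cells then get different squares, and the lemma follows.

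Let $e=e_{i+j-1}$, and put the origin at the lower left corner of the cell. The box $[2e,3e]^2$ has area greater than the uncovered area, so it contains a point $z$ of some square $Q$.

Consider the three other cells at the origin. Each is either outside the sheet or, by induction, has a square of its own. That square does not contain $z$, and it covers its cell except for a margin of width $e$. Thus every point of these three closed cells is within $\sqrt2\,e$ of a point outside the interior of $Q$.

Remove a margin of width $2e$ from $Q$ to obtain a square $Q'$. It misses the three cells, so both coordinates are positive on $Q'\cap[-2,2]^2$. It contains a point $z'$ within $3e$ of $z$, and hence $z'\in(0,6e]^2$.

For any $v\in Q'$, the midpoint of $v$ and $z'$ lies in $Q'\cap[-2,2]^2$. So both coordinates of $v$ exceed $-6e$.

Let $Q'$ have center $(c_1,c_2)$, half-side $a=1-2\eta-2e$, and tilt $\theta$ with $|\theta|\le\pi/4$. The minimum of $x+y$ on $Q'$ is $c_1+c_2-2a\cos\theta$. We have shown that

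$$c_1,c_2\ge a(\cos\theta+|\sin\theta|)-6e,\qquad c_1+c_2-2a\cos\theta\le12e.$$

It follows that $a|\sin\theta|\le12e$. Since $\eta\le e$, it also follows that $c_1,c_2=1+O(e)$. The vertices of $Q$ are therefore within $A_0e$ of the corners of the cell. □

### Proof of Lemma 5

Every profile is $\Gamma$-Lipschitz and is at most $\Gamma$ in absolute value on $[-2,2]$. Every tile contains the concentric square of half-side $1-\eta$.

Given a $\tau$-nest, shrink the tiles by $\lambda=1-2\tau$ and apply Lemma 4 with $M$ in place of $k$. At heights $|t|\le0.6$, the horizontal chord of an unshrunk tile runs from its west side to its east side, because the other constraints are slack.

Consider two horizontal neighbors, and let $t$ attain the cost of their joint. The horizontal line at height $t$ in the coordinates of the left tile is at a height within $3\rho$ of $t$ in the coordinates of the right tile. The two chords cannot overlap, so the horizontal separation of the centers is at least

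$$\lambda\,(2-2\tau+\epsilon\cdot\text{cost}-3\rho\epsilon\Gamma).$$

At a wall, the corresponding bound is $\lambda(1-\tau+\epsilon\cdot\text{cost})$. The separations along a row add up to $2M$. Since $2M/\lambda\le2M+8M\tau$, we obtain

$$\epsilon\sum\text{cost}\le10M\tau+3M\rho\epsilon\Gamma<\epsilon/D .$$

Columns are treated in the same way.

For the converse, put the first center of each row at distance 1 from the left wall, and give successive centers the horizontal separation $2+\epsilon\cdot\text{cost}$. Choose the vertical coordinates in the same way along the columns. The costs on each line sum to zero, so all tiles lie in the sheet. Each center is within $4M\Gamma\epsilon$ of its cell center in each coordinate.

In this arrangement, the cost of each joint is the maximum of $f+f'$ over all real $t$. Neighbors are offset sideways by at most $8M\Gamma\epsilon$, so the gap between their facing sides is at least $2\tau-8M\Gamma^2\epsilon^2>0$. Diagonal neighbors have centers at $\ell_1$-distance at least $4-16M\Gamma\epsilon>4-2\eta$, so their diamonds are disjoint. All other pairs are far apart. □
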